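\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diam}{diam}

\title{Not all simplicial polytopes have short weak decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak decomposition, in the sense of Provan and Billera, reduces a pure simplicial complex to a simplex by deleting faces one at a time while preserving purity. The diameter is at most twice the number of steps, whatever the dimensions of the deleted faces. We prove lower bounds on this number. The $d$-dimensional polytopes of De Loera and Klee need $2^{\Theta(d)}$ steps. For $d=4$ and for each fixed odd $d\ge5$ we construct simplicial $d$-polytopes with $n$ vertices that need $\Omega(n^{\lfloor d/2\rfloor})$ steps, which is best possible; for fixed even $d\ge 6$ we obtain $\Omega(n^{d/2-1})$. Our four-dimensional examples keep their lower bound under every geometric subdivision, so their weakly vertex-decomposable subdivisions all have $\Omega(n^2)$ vertices.
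\end{abstract}

\section{Introduction}

Provan and Billera \cite{PB} introduced weak $k$-decomposability as a tool for bounding the diameters of polytopes. One deletes faces of dimension at most $k$ from the boundary of a simplicial polytope, keeping the complex pure, until a single facet is left. If this can be done with $k=0$, the diameter is at most twice the number of vertices. De Loera and Klee \cite{DK} found polytopes for which it cannot be done: the polars $\Delta_d$ of certain $2\times(d+1)$ transportation polytopes. H\"ahnle, Klee and Pilaud \cite{HKP} then showed that $\Delta_d$ requires $k$ to be at least of order $\sqrt d$.

These results concern the \emph{dimensions} of the deleted faces. The diameter argument, however, uses only their \emph{number}: a weak decomposition with $t$ steps gives diameter at most $2t$. An obstruction to shedding vertices might therefore be overcome by a few well-chosen larger faces. It might also be overcome by subdividing the boundary first, since subdivision cannot decrease the diameter. It is natural to ask how many steps are needed when faces of all dimensions are allowed. Reversing a shelling takes one step for each facet but the last, so $O(n^{\lfloor d/2\rfloor})$ steps suffice for a $d$-polytope with $n$ vertices.

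We show that this crude estimate can be close to the truth. The polytope $\Delta_d$ has only $2d+2$ vertices, yet it needs exponentially many steps (Theorem~\ref{thm:exp}). For $d=4$ and for every fixed odd $d\geq 5$, the worst case is $\Theta(n^{\lfloor d/2\rfloor})$ (Corollary~\ref{cor:main}). Thus, in these dimensions, weak decompositions may be no more than a constant factor shorter than the list of all facets, even when the number of facets has the largest possible order. For even $d\ge6$ our bounds differ by a factor of order $n$. In dimension four, subdividing does not help either: there are polytopes with $n$ vertices all of whose weakly vertex-decomposable geometric subdivisions have $\Omega(n^2)$ vertices (Theorem~\ref{thm:four}). The barycentric subdivision shows that this is sharp.

Large diameter also forces long decompositions, and a disproof of the polynomial Hirsch conjecture by OpenAI has recently been reported (see the introduction of \cite{CW}). Our bounds cannot be obtained in that way. The polytopes $\Delta_d$ satisfy the Hirsch bound \cite[Section 3.5]{Kim}, and in fixed dimension every polytope has diameter $O(n)$ \cite{Larman}. The results are closer in spirit to \cite{LMS} and \cite{BX}, which give exponential lower bounds for other methods of constructing paths.

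Section~\ref{sec:background} contains the definitions, the facts we need about $\Delta_d$, and a lemma on cutting simple polytopes. Section~\ref{sec:examples} presents the three families of examples.

\section{Definitions and background}\label{sec:background}

\subsection{Weak decompositions and their length}

A simplicial complex is \textbf{pure} if its facets all have the same dimension. Its \textbf{diameter} is that of the graph joining two facets when they share a ridge. The \textbf{deletion} of a face $\tau$ from $\Delta$ is $\Delta-\tau=\{\sigma\in\Delta:\tau\not\subseteq\sigma\}$. We write $[n]=\{1,\dots,n\}$.

\begin{definition}[after {\cite[Definition 4.2.1]{PB}}]
Let $\Delta$ be pure of dimension $d-1$. A \textbf{weak decomposition} of $\Delta$ of \textbf{length} $t$ is a sequence of nonempty faces $\tau_1,\dots,\tau_t$, called \textbf{shedding faces}, with the following properties. Setting $\Delta^0=\Delta$ and $\Delta^i=\Delta^{i-1}-\tau_i$, we have $\tau_i\in\Delta^{i-1}$, each $\Delta^i$ is pure of dimension $d-1$, and $\Delta^t$ is a simplex, called the \textbf{last simplex}. The least length of a weak decomposition is denoted $\ell(\Delta)$, with $\ell(\Delta)=\infty$ if there is none.
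\end{definition}

The complex is \textbf{weakly $k$-decomposable} if all the $\tau_i$ can be taken of dimension at most $k$, and \textbf{weakly vertex-decomposable} if this holds for $k=0$. For a simplicial polytope $P$, we write $\ell(P)$ for $\ell(\partial P)$.

Given a weak decomposition and a face $\sigma$ of $\Delta$, let $T(\sigma)$ be the least $i$ with $\tau_i\subseteq\sigma$, or $\infty$ if there is none. Thus $\sigma\in\Delta^i$ exactly when $T(\sigma)>i$. In particular, every vertex outside the last simplex is itself a shedding face. Our lower bounds use purity only through the following observation.

\begin{lemma}\label{lem:pure}
Every face $\sigma$ of $\Delta$ lies in a facet $F$ with $T(F)=T(\sigma)$.
\end{lemma}

\begin{proof}
Take for $F$ a facet containing $\sigma$ in the last complex $\Delta^i$ that contains $\sigma$.
\end{proof}

The first inequality below is the argument behind \cite[Theorem 4.2.3]{PB}.

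\begin{proposition}\label{prop:bounds}
Every pure complex satisfies $\diam(\Delta)\le2\ell(\Delta)$. If $P$ is a simplicial polytope with $f$ facets, then $\ell(P)\le f-1$. In particular, $\ell(P)=O(n^{\lfloor d/2\rfloor})$ for simplicial polytopes of fixed dimension $d$ with $n$ vertices.
\end{proposition}

\begin{proof}
Let $F$ be a facet of $\Delta^{i-1}$ containing $\tau_i$, and let $v\in\tau_i$. The ridge $F\setminus\{v\}$ belongs to $\Delta^i$, so $F$ is adjacent to a facet of $\Delta^i$. Hence every facet is within distance $t$ of the last simplex.

In a shelling of $\partial P$, each facet after the first has a unique minimal new face. Deleting these faces in reverse order is a weak decomposition. The existence of shellings and the Upper Bound Theorem, which gives the final assertion, are in \cite[Chapter 8]{Ziegler}.
\end{proof}

A \textbf{subdivision} of $\partial P$ will always mean a geometric simplicial complex $\Gamma$ with underlying space $\partial P$ such that every proper face of $P$ is a union of simplices of $\Gamma$. Adjacent facets of $\Gamma$ lie in equal or adjacent facets of $P$, so $\diam(\partial P)\le\diam(\Gamma)\le 2\ell(\Gamma)$.

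\subsection{Transportation polytopes and shallow cuts}

For $d\ge5$, let $\Delta_d$ be the boundary complex of the polar of the $2\times(d+1)$ transportation polytope with all column sums equal to $2$ and with row sums $(d+1,d+1)$ for even $d$, and $(d,d+2)$ for odd $d$. These are the examples of \cite{DK}.

\begin{proposition}[{\cite{DK}, \cite[Lemma 9]{HKP}}]\label{prop:facets}
The vertices of $\Delta_d$ form two sets $U=\{u_1,\dots,u_{d+1}\}$ and $V=\{v_1,\dots,v_{d+1}\}$. The facets are the sets that consist of $\lceil d/2\rceil$ elements of $U$ and $\lfloor d/2\rfloor$ elements of $V$ and contain no pair $\{u_j,v_j\}$.
\end{proposition}

Call a system of affine inequalities defining a $d$-polytope in $\mathbb R^d$ \textbf{nondegenerate} if at most $d$ of them are tight at any point of the polytope. In that case the inequalities tight at a point are linearly independent and the polytope is simple. The sets of simultaneously tight inequalities then form the boundary complex of the polar simplicial polytope. The next lemma describes the effect of trimming a facet $\{\lambda_x=0\}$ to the part where $h\ge0$, using a cut almost parallel to it.

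\begin{lemma}\label{lem:cut}
Let $Q$ be a $d$-polytope given by a nondegenerate system $\lambda_x\ge0$, $x\in X$. Let $(x_i,h_i)_{i\in I}$ be a finite family in which $x_i\in X$ and $h_i$ is an affine function. There is a simplicial $d$-polytope whose boundary complex $\Delta$ has its vertices in $X\sqcup I$ and satisfies the following.
\begin{enumerate}
\item[(a)] For each $F\in\Delta$ there is a point $\xi\in Q$ at which $\lambda_x=0$ for all $x\in F\cap X$, at which $\lambda_{x_i}=0$ and $h_i\le0$ for all $i\in F\cap I$, and at which $h_i\ge0$ whenever $x_i\in F$.
\item[(b)] Let $A\subseteq X$. If at some point of $Q$ we have $\lambda_x=0$ for all $x\in A$, and $h_i>0$ whenever $x_i\in A$, then $A\in\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For small $\varepsilon>0$, add the inequalities $\lambda_{x_i}+\varepsilon h_i+\delta_i\ge0$ one at a time, choosing $|\delta_i|\le\varepsilon^2$ so that each new hyperplane misses the existing vertices. The result is a nondegenerate system defining a $d$-polytope $Q_\varepsilon\subseteq Q$. Along some sequence $\varepsilon\to0$, the complex $\Delta$ of simultaneously tight inequalities is constant.

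For (a), take points $\xi_\varepsilon\in Q_\varepsilon$ at which $F$ is tight. If $i\in F$, then $0\le\lambda_{x_i}(\xi_\varepsilon)=-\varepsilon h_i(\xi_\varepsilon)-\delta_i$. Hence $h_i(\xi_\varepsilon)\le\varepsilon$ and $\lambda_{x_i}(\xi_\varepsilon)\to0$. If $x_i\in F$, then $h_i(\xi_\varepsilon)\ge-\varepsilon$. Any limit point of the $\xi_\varepsilon$ will do.

For (b), use linear independence to move the point slightly within $Q$ so that exactly the inequalities in $A$ are tight. It then lies in $Q_\varepsilon$ for all small $\varepsilon$.
\end{proof}

\section{Examples of polytopes without short weak decompositions}\label{sec:examples}

\subsection{Polars of transportation polytopes}

We begin with the original examples. As in \cite{HKP}, we look at the first step at which one of $U$ and $V$ is substantially damaged. Large faces are handled by a counting argument of the kind used for resolution proofs \cite{Haken}.

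\begin{theorem}\label{thm:exp}
For all $d\ge5$ we have $(3/2)^{(d+1)/12}\le\ell(\Delta_d)\le(d+1)2^d$.
\end{theorem}

\begin{proof}
The upper bound follows from Propositions~\ref{prop:bounds} and~\ref{prop:facets}. Put $N=d+1$. The lower bound is trivial for $N<12$, so assume that $w=\lfloor N/12\rfloor\ge1$. Suppose there is a weak decomposition of length $t<(3/2)^{N/12}$, so that $t<(3/2)^{w+1}$.

Call a set \emph{small} if it has at most $w$ elements. Say that $U$ is \emph{split at step $i$} if two disjoint small subsets of $U$ occur among $\tau_1,\dots,\tau_i$, and likewise for $V$. We claim that if one of $U,V$ is split at step $i$, then so is the other.

Suppose $U$ is split by $S$ and $S'$; the other case is symmetric. Let $b\le N/2$ be the number of elements of $V$ in a facet. Let $Z\subseteq[N]$ be any set of size at most $3w$ containing the indices of $S\cup S'$. Choose a uniformly random $b$-subset $B$ of $\{v_j:j\notin Z\}$, a set with at least $3N/4$ elements. A given set of more than $w$ elements lies in $B$ with probability at most $(2/3)^{w+1}$. So we may fix $B$ such that every shedding face inside it is small.

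The set $B$ is a face. A facet containing $B$ contains all but one of the $u_j$ with $v_j\notin B$, and therefore contains $S$ or $S'$. Lemma~\ref{lem:pure} gives $T(B)\le i$. Thus one of $\tau_1,\dots,\tau_i$ is a small subset of $V$ whose indices avoid $Z$. Apply this first with $Z$ the index set of $S\cup S'$, and then again after adding to $Z$ the indices of the face just found. This proves the claim.

At least two vertices of $U$ lie outside the last simplex, so $U$ is split at step $t$. By the claim, there is a step $i$ at which both sets are split although neither was at step $i-1$. Then $\tau_i\subseteq U\cap V=\emptyset$, a contradiction.
\end{proof}

\subsection{Polytopes of fixed dimension}

\begin{theorem}\label{thm:fixed}
Let $d\ge5$ and $D=\lfloor(d-1)/2\rfloor$. There is a constant $C=C(d)$ such that, for every integer $m>d$, some simplicial $d$-polytope $P$ with at most $Cm$ vertices has $\ell(P)\ge(m-d)^D$.
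\end{theorem}

The proof has two parts. We first find a finite list of constraints that no ordering of sets with fewer than $D$ elements can satisfy. We then build a polytope containing many overlapping copies of this list.

Let $\Sigma=\{-,0,+\}$ and $W=[D]\times[K]\times\Sigma$, where $K$ is to be chosen. For $\theta\in[K]^D$ and $a\in\Sigma^D$, put
\[
A(\theta,a)=\{(r,\theta_r,a_r):r\in[D]\}\subseteq W.
\]
A nonempty subset of $W$ is \textbf{narrow} if it has fewer than $D$ elements. Given a linear order $\prec$ on the narrow sets, let $\mu(\theta,a)$ be the first narrow subset of $A(\theta,a)$. We say that $a$ \textbf{fits} a pair $(s,e)\in[D]\times\Sigma$ if $a_s=e$ and $a_r\ne0$ for all $r>s$.

The following lemma rests on a counting argument familiar from multiparty communication complexity.

\begin{lemma}\label{lem:omega}
There are $K=K(D)$ and a map $\omega\colon[K]^D\to[D]\times\Sigma$ with the following property. For every linear order $\prec$ on the narrow sets, there exist $\theta$ and $a$ such that $a$ fits $\omega(\theta)=(s,e)$ and
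\begin{equation}\label{eq:peak}
\mu(\theta,a')\prec\mu(\theta,a)\quad\text{for both $a'\in\Sigma^D$ that differ from $a$ only in position $s$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\prec$ and $\theta$. We show that at least one of the $3D$ possible values of $\omega(\theta)$ admits such an $a$. Choose $a$ so that $\mu(\theta,a)$ is as late as possible and, subject to this, $a$ has as few zeros as possible.

If $a$ has a zero, let $s$ be the position of the last one. Both vectors $a'$ have fewer zeros, so \eqref{eq:peak} holds. If $a$ has no zero, choose $s$ with $(s,\theta_s,a_s)\in\mu(\theta,a)$. Then $\mu(\theta,a)\not\subseteq A(\theta,a')$, so $\mu(\theta,a')\ne\mu(\theta,a)$, and again \eqref{eq:peak} holds. In both cases $a$ fits $(s,a_s)$.

Now choose the values of $\omega$ independently and uniformly. The property fails for a given order with probability at most $(1-\frac1{3D})^{K^D}$. There are $S\le(3DK)^{D-1}$ narrow sets, so it fails for some order with probability at most $\exp(S\log S-K^D/(3D))$. This is less than $1$ for large $K$.
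\end{proof}

Fix $K$ and $\omega$ as in the lemma.

\begin{lemma}\label{lem:realize}
For every $m\geq1$ there is a simplicial $d$-polytope with at most $C(d)m$ vertices, including distinct vertices $x(s,q,j,e)$ for $(s,q,j,e)\in[D]\times[K]\times[m]\times\Sigma$, such that the following holds. Define the \textbf{blocks} $B(s,q,j)=\{x(s,q,j,e):e\in\Sigma\}$. If $a$ fits $\omega(\theta)=(s,e)$ and $j_1,\dots,j_D\in[m]$, then
\[
A=\{x(r,\theta_r,j_r,a_r):r\in[D]\}
\]
is a face, and every facet containing $A$ contains a second vertex of $B(s,\theta_s,j_s)$.
\end{lemma}

\begin{proof}
We treat $d=2D+1$ first, and construct the polar polytope.

\smallskip\noindent\emph{The initial polytope.} Put $L=20(D+1)m$ and let $\Pi$ be the polygon with vertices $(i,i^2)$ for integers $0\le i\le(K+1)L$. For $q\in[K]$ and $j\in[m]$, let $c=qL+3j$. The \emph{corner} $(q,j)$ is the triangle spanned by the vertices of $\Pi$ with $i=c-1,c,c+1$. The corners are pairwise disjoint.

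Use coordinates $(z,p_1,y_1,\dots,p_D,y_D)$ and put $z_s=s/(D+1)$. To the block $B(s,q,j)$ we attach the affine functions
\[
v=y_s-2cp_s+c^2,\qquad \lambda^{\pm}=v\mp(p_s-c),\qquad \lambda^0=v-(z-z_s).
\]
The function $v$ equals $(i-c)^2$ at the vertex $(i,i^2)$. Thus $v\ge0$ on $\Pi$, and the corner $(q,j)$ is the part of $\Pi$ where $v\le1$. The inequalities $\lambda^\pm\ge0$ define the two edges of $\Pi$ at $(c,c^2)$. We let $x(s,q,j,e)$ denote the inequality $\lambda^e\ge0$.

Define $Q$ by $0\le z\le1$, by the edge inequalities expressing $(p_s,y_s)\in\Pi$ for each $s$, and by all the inequalities $\lambda^0\ge0$. Those involving $(p_s,y_s)$ make up \emph{factor} $s$. For fixed $z$, factor $s$ describes $\Pi$ if $z\le z_s$. If $z>z_s$, it describes $\Pi$ with the vertices $(c,c^2)$ truncated; since $z-z_s<1$, each truncation stays in the part $v<1$ of its corner. Consequently, at a point of $Q$:
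\begin{enumerate}
\item[(i)] an inequality of $B(s,q,j)$ can be tight only if $(p_s,y_s)$ lies in the corner $(q,j)$;
\item[(ii)] if $v<1$ for some block in factor $s$, no inequality of factor $s$ outside that block is tight;
\item[(iii)] at most two inequalities of factor $s$ are tight if $z\ne z_s$, and at most three if $z=z_s$.
\end{enumerate}
The numbers $0,z_1,\dots,z_D,1$ are distinct, so (iii) shows that the system is nondegenerate.

\smallskip\noindent\emph{The cuts.} For each block put $\Lambda_{s,q,j}=2v+\lambda^0$. This function is nonnegative on $Q$, and it is at most $4$ when $(p_s,y_s)$ lies in the corner $(q,j)$. Also put
\[
g_{s,q}=\frac{y_s-2qLp_s+(qL)^2}{16Dm^2}.
\]
On $\Pi$ the numerator is at least $(p_s-qL)^2$, with equality at the vertices. On a corner $(q,j)$ it is therefore at most $(3m+1)^2\le 16m^2$. On a corner $(q',j)$ with $q'\ne q$ it is at least $(L-4m)^2\ge256(D+1)^2m^2$. Hence $g_{s,q}\ge0$ on $Q$, and
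\begin{equation}\label{eq:g}
g_{s,q}\le 1/D\ \text{ on corners }(q,j),\qquad g_{s,q}\ge16(D+1)\ \text{ on corners }(q',j),\ q'\ne q.
\end{equation}
Apply Lemma~\ref{lem:cut} with $I=[K]^D\times[m]$ and, when $\omega(\theta)=(s,e)$,
\[
x_{\theta,j}=x(s,\theta_s,j,e),\qquad h_{\theta,j}=1-4(D+1)\Lambda_{s,\theta_s,j}+\sum_{r\ne s}g_{r,\theta_r}.
\]
The resulting complex $\Delta$ has $O_d(m)$ vertices. At a point of $Q$ with $z=z_s$ and $(p_s,y_s)=(c,c^2)$, all three inequalities of $B(s,q,j)$ are tight and $\Lambda_{s,q,j}=0$. Every $h_i$ attached to one of them is at least $1$ there. So all three are vertices of $\Delta$, by Lemma~\ref{lem:cut}(b).

\smallskip\noindent\emph{Only one cut matters near $A$.} Let $A$ be as in the statement and let $\xi\in Q$ make $A$ tight. By (i), its $r$th pair of coordinates lies in the corner $(\theta_r,j_r)$ for every $r$. We claim that
\begin{equation}\label{eq:other}
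h_{\theta',j'}(\xi)>0\quad\text{whenever $x_{\theta',j'}$ is tight at $\xi$ and $(\theta',j')\ne(\theta,j_s)$.}
\end{equation}
Indeed, suppose $x_{\theta',j'}$ belongs to factor $s'$. By (i), $\theta'_{s'}=\theta_{s'}$ and $j'=j_{s'}$. If $\theta'=\theta$, then $s'=s$ and we are in the excluded case. Otherwise $\theta'_r\ne\theta_r$ for some $r\ne s'$, and \eqref{eq:g} gives $h_{\theta',j'}(\xi)\ge1-16(D+1)+16(D+1)>0$.

\smallskip\noindent\emph{The set $A$ is a face.} Take $z=z_s$, and put $(p_s,y_s)$ at the middle vertex of the corner $(\theta_s,j_s)$. For $r\ne s$, put $(p_r,y_r)$ on the edge defined by $x(r,\theta_r,j_r,a_r)$ in the polygon of factor $r$. This edge exists because $a_r=0$ implies $r<s$, and hence $z>z_r$. At the resulting point $A$ is tight and $h_{\theta,j_s}\ge1$. Now \eqref{eq:other} and Lemma~\ref{lem:cut}(b) give $A\in\Delta$.

\smallskip\noindent\emph{The facets containing $A$.} Let $F\supseteq A$ be a facet, and take $\xi$ from Lemma~\ref{lem:cut}(a). By \eqref{eq:other}, $F$ contains at most one element of $I$. Since $x_{\theta,j_s}\in A$, we have $h_{\theta,j_s}(\xi)\ge0$. Together with \eqref{eq:g}, this gives
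\[
2v+\lambda^0<\frac1{2(D+1)}\quad\text{at $\xi$, for the block }B(s,\theta_s,j_s).
\]
Both $v$ and $\lambda^0$ are nonnegative, so $v<1$ and $|z-z_s|=|v-\lambda^0|<1/(D+1)$. In particular, $z$ is not $0$, $1$, or any $z_r$ with $r\ne s$. Thus $F$ contains neither bound on $z$. By (iii) it has at most two elements from each factor $r\neq s$, and by (ii) its elements from factor $s$ lie in $B(s,\theta_s,j_s)$. If there were only one of the latter, we would have $|F|\le1+2(D-1)+1<d$, which is impossible.

For $d=2D+2$, use $Q\times[0,1]$ in place of $Q$. The argument is unchanged, except that both sides of the last inequality increase by one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take any weak decomposition of the polytope in Lemma~\ref{lem:realize}. For each $(s,q)$, at least $m-d$ of the blocks $B(s,q,j)$ are disjoint from the last simplex. Choose one of these uniformly at random, independently for each $(s,q)$, and identify $W$ with the union of the chosen blocks.

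Order the narrow subsets of $W$ by listing first those that are shedding faces, in the order in which they are shed, and then the others. Every singleton of $W$ is a shedding face. Hence $\mu(\theta,a)$ is always the first shedding face among the proper subsets of $A(\theta,a)$.

Take $\theta$ and $a$ from Lemma~\ref{lem:omega}, and put $A=A(\theta,a)$. By Lemma~\ref{lem:realize}, $A$ is a face, and every facet containing it contains one of the two sets $A(\theta,a')$. By \eqref{eq:peak}, every such facet is deleted before $\mu(\theta,a)$ is shed. If $A$ were not a shedding face, then $T(A)$ would be the step at which $\mu(\theta,a)$ is shed, contradicting Lemma~\ref{lem:pure}.

So for every outcome of the random choice, $W$ contains a shedding face that meets $D$ different blocks. Any given set lies in $W$ and meets $D$ of its blocks with probability at most $(m-d)^{-D}$. There must therefore be at least $(m-d)^D$ shedding faces.
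\end{proof}

\subsection{Four-dimensional polytopes and their subdivisions}

In dimension four we use a different construction, which gives more. Its basic piece is the join of two paths, the familiar triangulation spanned by points on two skew lines.

\begin{theorem}\label{thm:four}
For every $m\ge5$ there is a simplicial $4$-polytope $P$ with $24m$ vertices such that every subdivision $\Gamma$ of $\partial P$, including $\partial P$ itself, satisfies
\[
\ell(\Gamma)\ge\frac{(m-4)^2}{4}-4.
\]
In particular, every weakly vertex-decomposable subdivision of $\partial P$ has at least $(m-4)^2/4$ vertices.
\end{theorem}

The vertices will form six sets $X_1,\dots,X_6$, each of size $4m$ and each divided into $m$ \textbf{blocks} of four. On $X_i$ we take two Hamiltonian paths $\alpha_i$ and $\beta_i$. Both visit the blocks one after another. Within each block, $\alpha_i$ visits the vertices in the order $1,2,3,4$, and $\beta_i$ in the order $2,1,4,3$. We write $\rho(x)\in[4m]$ for the position of $x$ along a path $\rho$.

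\begin{lemma}\label{lem:joins}
There is a simplicial $4$-polytope with vertex set $X_1\cup\dots\cup X_6$ whose boundary contains the eight joins
\begin{equation}\label{eq:joins}
\alpha_1*\alpha_3,\quad\alpha_1*\alpha_4,\quad\alpha_2*\alpha_3,\quad\alpha_2*\alpha_4,\quad
\beta_1*\alpha_5,\quad\beta_2*\beta_5,\quad\beta_3*\alpha_6,\quad\beta_4*\beta_6.
\end{equation}
\end{lemma}

\begin{proof}
Let $e_0,\dots,e_4$ be the standard basis of $\mathbb R^5$, and let $\varepsilon>0$ be small in terms of $m$. Assign an index $o_i$ and a vector $b_i$ to each $X_i$, and a triple $(c,a,k)$ to each path, as follows.
\[
\begin{array}{c|c|c|c|c}
i&o_i&b_i&\alpha_i&\beta_i\\\hline
1&1&e_1&(0,2,2)&(3,4,1)\\
2&2&e_2&(0,1,2)&(4,3,1)\\
3&3&e_3&(0,4,2)&(1,2,1)\\
4&4&e_4&(0,3,2)&(2,1,1)\\
5&0&e_0+\varepsilon^4(e_1+e_2)&(3,2,3)&(4,1,3)\\
6&0&e_0+\varepsilon^4(e_3+e_4)&(1,4,3)&(2,3,3)
\end{array}
\]
Represent $x\in X_i$ by the vector
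\[
v_x=b_i+\varepsilon^8\sum_{\rho\in\{\alpha_i,\beta_i\}}\Bigl(\rho(x)^2\,e_{c(\rho)}-\varepsilon^{-k(\rho)}\rho(x)\,e_{a(\rho)}\Bigr)=b_i+O(\varepsilon^5).
\]
These vectors span $\mathbb R^5$ and have positive coordinate sums. So they generate the cone over a $4$-polytope.

Consider a join $\rho*\tilde\rho$ from \eqref{eq:joins}, with $\rho$ on $X_i$ and $\tilde\rho$ on $X_j$. Inspection of the table shows the following.
\begin{enumerate}
\item[(i)] The two triples have the form $(c,a,k)$ and $(c,\tilde a,\tilde k)$, where $o_i,o_j,c,a,\tilde a$ are distinct.
\item[(ii)] If $(c',a',k')$ is the triple of the other path on $X_i$, then $\{c',a'\}=\{o_j,\tilde a\}$, and $a'=\tilde a$ implies $k'<\tilde k$. The same holds with the roles of $X_i$ and $X_j$ exchanged.
\end{enumerate}
By (i), we may define a linear functional $\xi$, depending on real parameters $p,\tilde p,y,\tilde y$, by
\[
\xi(e_c)=1,\quad\xi(e_a)=\varepsilon^kp,\quad\xi(e_{\tilde a})=\varepsilon^{\tilde k}\tilde p,\quad\xi(b_i)=\varepsilon^8y,\quad\xi(b_j)=\varepsilon^8\tilde y.
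\]
For bounded parameters, $\xi(e_{o_i})$ and $\xi(e_{o_j})$ are $O(\varepsilon^4)$. Since all exponents $k$ lie between $1$ and $3$, (ii) gives
\begin{align*}
\varepsilon^{-8}\xi(v_x)&=\rho(x)^2-p\,\rho(x)+y+O(\varepsilon)&&(x\in X_i),\\
\varepsilon^{-8}\xi(v_x)&=\tilde\rho(x)^2-\tilde p\,\tilde\rho(x)+\tilde y+O(\varepsilon)&&(x\in X_j).
\end{align*}
The right sides are affine in the parameters, with coefficients that are polynomials in $\varepsilon$.

Fix the edge of $\rho$ in positions $r,r+1$ and the edge of $\tilde\rho$ in positions $\tilde r,\tilde r+1$. Set the right sides equal to zero at these four vertices. At $\varepsilon=0$ this linear system has the unique solution $p=2r+1$, $y=r(r+1)$, $\tilde p=2\tilde r+1$, $\tilde y=\tilde r(\tilde r+1)$. For small $\varepsilon$ it therefore has a unique solution nearby, and the four vectors are linearly independent. At every other vertex of $X_i$ we have $(\rho(x)-r)(\rho(x)-r-1)\ge2$, so $\xi$ is positive there. The same applies to $X_j$.

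Finally let $x\in X_h$ with $h\ne i,j$. If $o_h\in\{c,a,\tilde a\}$, then $\xi(v_x)\ge\varepsilon^3-O(\varepsilon^4)>0$. Otherwise the join uses $X_5$ and $h=6$, or it uses $X_6$ and $h=5$. In the first case $c\in\{3,4\}$, and in the second $c\in\{1,2\}$. Either way, the formula $b_6-b_5=\varepsilon^4(e_3+e_4-e_1-e_2)$ gives $\xi(v_x)=\varepsilon^4+O(\varepsilon^5)>0$.

Thus every tetrahedron of every join is a facet, and in particular all $24m$ points are vertices. A small generic perturbation preserves these facets and makes the polytope simplicial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Let $P$ be the polytope of Lemma~\ref{lem:joins}. Fix a subdivision $\Gamma$ and a weak decomposition of $\Gamma$ of length $t$. Each block spans an \emph{arc} of three edges of $P$ in each of its two paths, and $\Gamma$ subdivides these arcs. Arcs of different blocks are disjoint. A \emph{peak} of an arc is a vertex of $\Gamma$ in the interior of the arc that is shed later than both of its neighbors along the subdivided arc.

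In each $X_i$, at least $m-4$ blocks have no vertex of the last simplex on either arc. Consider such a block, and the last of its four original vertices to be shed. The two arcs have disjoint pairs of endpoints, so this vertex is interior to one of them. The last vertex of $\Gamma$ to be shed on that arc is then a peak. Call a path \emph{rough} if at least $(m-4)/2$ of its arcs have peaks. We have shown that, for every $i$, at least one of $\alpha_i,\beta_i$ is rough.

Some join in \eqref{eq:joins} consists of two rough paths. For suppose not. One of $\alpha_5,\beta_5$ is rough, so one of $\beta_1,\beta_2$ is not, and hence one of $\alpha_1,\alpha_2$ is rough. In the same way $X_6$ shows that one of $\alpha_3,\alpha_4$ is rough. One of the first four joins now gives a contradiction.

In a join of two rough paths, take an arc $J$ of the first path with a peak $w$, and an arc $\tilde J$ of the second with a peak $\tilde w$. There are at least $(m-4)^2/4$ choices of $(J,\tilde J)$. The corresponding regions
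\[
R=(J*\tilde J)\setminus(J\cup\tilde J)\subseteq\partial P
\]
are pairwise disjoint, since the smallest face of $P$ containing a point of $R$ meets exactly the two blocks in question. We claim that either $R$ contains a vertex of $\Gamma$, or $\{w,\tilde w\}$ is a shedding face.

Suppose $R$ contains no vertex of $\Gamma$. In each of the nine tetrahedra of $J*\tilde J$, all vertices of $\Gamma$ then lie on two opposite edges. Any $3$-simplex of $\Gamma$ in this tetrahedron uses two consecutive vertices on each of those edges. The simplices of this form tile the tetrahedron, so all of them occur. Hence $\Gamma$ restricts to the join of the two subdivided arcs. In particular, $\{w,\tilde w\}$ is an edge of $\Gamma$ surrounded by four tetrahedra of this join. Each of the four contains a neighbor of $w$ along $J$ and a neighbor of $\tilde w$ along $\tilde J$. So each is deleted before either $w$ or $\tilde w$ is shed. By Lemma~\ref{lem:pure}, the edge is also deleted before either endpoint, and it must itself be a shedding face. This proves the claim.

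We have obtained at least $(m-4)^2/4$ distinct faces of $\Gamma$. All are shedding faces, except for at most four vertices of the last simplex. This gives the bound on $t$. If only vertices are shed, then $\Gamma$ has exactly $t+4$ vertices, which gives the second assertion.
\end{proof}

The order $m^2$ in Theorem~\ref{thm:four} cannot be improved. The barycentric subdivision of the boundary of a simplicial polytope is vertex-decomposable, hence weakly so (see \cite{PB} and \cite[Section 11]{BW}). For a $4$-polytope with $n$ vertices, it has $O(n^2)$ vertices.

Combining Theorems~\ref{thm:fixed} and~\ref{thm:four} with Proposition~\ref{prop:bounds} gives the worst-case length.

\begin{corollary}\label{cor:main}
Let $\ell(d,n)$ be the maximum of $\ell(P)$ over simplicial $d$-polytopes with at most $n$ vertices. Fix $d\ge4$ and let $n\to\infty$. If $d=4$ or $d$ is odd, then
\[
\ell(d,n)=\Theta\bigl(n^{\lfloor d/2\rfloor}\bigr).
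\]
If $d\ge6$ is even, then $\ell(d,n)=\Omega(n^{d/2-1})$ and $\ell(d,n)=O(n^{d/2})$.
\end{corollary}

We have not closed the gap for even $d\ge6$. The construction in Lemma~\ref{lem:realize} spends one dimension on the coordinate $z$, and this costs a factor of $n$ exactly when $d$ is even. We also do not know the best base of the exponential in Theorem~\ref{thm:exp}.

\end{document}
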